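# Computational Hardness in Query Learning via Cliques

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In exact learning with membership queries (Angluin, 1988), an algorithm asks for the values of an unknown function at points of its choice, and must then name the function. It pays for this in queries and in running time. This note gives a short proof that the first cost can be small while the second is prohibitive.

**Computational Hardness.** Servedio and Gortler (2004) proved that, if one-way functions exist, some concept class can be learned with polynomially many queries but not in polynomial time. Their proof uses pseudorandom functions, and it also gives an efficient quantum learner.

Bhattamishra (n.d.) gave the simplest proof of the separation that we know of. It splits the domain into an address part and a witness part, and attaches an active concept and a null concept to an address. A coupling of two executions shows that a learner must query a witness, and the reduction intercepts that query. A second class, built in the same way from graph colouring, is hard if $\mathrm{NP}\not\subseteq\mathrm{RP}$.

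**Result.** We prove the separation under either assumption with one class: *the cliques of size at most $k$ in a graph $G$*, where $G$ and $k$ are unknown. An exponential-time algorithm learns this class with $O(n^2)$ queries (Prop. 3.1). No probabilistic polynomial-time algorithm learns it with success probability $2/3$, however it represents its hypotheses (Thm. 3.2). For completeness, Sec. 3.4 also proves the two hardness theorems for Bhattamishra's own classes.

**Approach.** A graph has a clique with more than $k$ vertices exactly when removing the size limit $k$ changes the concept. So we run the learner with and without the limit, on the same coins, and check whether it prints the same string. We never have to show that the learner makes any particular query.

Two ingredients are taken from Bhattamishra's proof: a pair of concepts that differ exactly on the witnesses of a hard problem, and a union bound over two runs with shared coins. There, the two runs occur only in the analysis. Here, comparing their outputs is the entire reduction. The underlying fact, that a learner's output does not depend on how its oracle is implemented, is familiar from program obfuscation (Barak et al., 2012; Boyle et al., 2023). Aizenstein et al. (1998) earlier derived query learning lower bounds from NP-hardness, for learners restricted to a given representation. Our contribution is the choice of class and the resulting proof, which we have not seen elsewhere.

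**LLMs.** This note, including its proofs, was written by Claude, an AI model. It has not been checked by a human.

## 2 Background and Preliminaries

### 2.1 The learning model

Let $C=\bigcup_n C_n$, where $C_n$ is a set of Boolean functions on a domain $\mathcal X_n$. A learner $\mathcal A$ receives $1^n$, random coins $r$, and an oracle for a target $c\in C_n$. It outputs a string, which we denote by $\mathcal A(c;r)$.

We call $\mathcal A$ an *efficient learner* for $C$ if it runs in time $\mathrm{poly}(n)$ and, for every $n$ and every $c\in C_n$,

$$\Pr_r\big[\mathcal A(c;r)\text{ describes the function } c\big]\ \ge\ \frac23 .$$

Descriptions may be in any fixed format, and they need not be efficiently evaluable. We use only that a string cannot describe two different functions on $\mathcal X_n$.

### 2.2 Complexity and cryptographic background

A language is in RP if some probabilistic polynomial-time algorithm never accepts a non-member and accepts each member with probability at least $1/3$. Repetition makes the error exponentially small, so the choice of constant does not matter.

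The only result we use without proof is the NP-completeness of **Clique** (Karp, 1972): given a graph $G$ on $[n]=\{1,\dots,n\}$ and an integer $k$, decide whether $G$ has a clique with more than $k$ vertices. We may assume $2\le k\le n$, since the other instances are trivial.

**Definition 2.1** (One-way function family)**.** A polynomial-time computable family $f_n:\{0,1\}^n\to\{0,1\}^{m(n)}$ is *one-way* if every probabilistic polynomial-time algorithm, given $1^n$ and $y=f_n(x)$ for a uniformly random $x$, finds a preimage of $y$ with probability $n^{-\omega(1)}$.

The following fact is standard; see Goldreich (2001).

**Fact 2.2.** *If one-way functions exist, then $\mathrm{NP}\not\subseteq\mathrm{RP}$.*

*Proof.* Given $(1^n,y,u)$, the question "does $y$ have a preimage under $f_n$ that begins with $u$?" is in NP. If $\mathrm{NP}\subseteq\mathrm{RP}$, we can answer it in polynomial time with error at most $1/(2n)$. To invert $y$, start with $u$ empty and repeat $n$ times: append $0$ if the answer for $u0$ is yes, and append $1$ otherwise. With probability at least $1/2$ all the answers are right, and then $u$ is a preimage. □

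## 3 A Hard to Learn Class of Cliques

We define the class, learn it with few queries, and then show that it has no efficient learner.

### 3.1 The Concept Class $C^{\mathrm{cl}}$

**Instance Space.** The domain is $\{0,1\}^n$, viewed as the set of all $S\subseteq[n]$.

**Concept Class.** For a graph $G$ on $[n]$ and an integer $k$, let

$$c_{G,k}(S)=\mathbf 1\big[S\text{ is a clique of }G\text{ and }|S|\le k\big].$$

The class $C^{\mathrm{cl}}_n$ consists of all $c_{G,k}$ with $2\le k\le n$. Given $G$ and $k$, the concept can be evaluated in polynomial time.

### 3.2 Polynomial Query Complexity

**Proposition 3.1.** *A deterministic algorithm identifies every target in $C^{\mathrm{cl}}_n$ with at most $\binom n2+n$ queries, in time $2^n\,\mathrm{poly}(n)$.*

*Proof.* Let the target be $c_{G,k}$. Querying all pairs reveals $G$, because $k\ge2$. Find a maximum clique $K$ by exhaustive search, and query one subset of $K$ of each size $1,\dots,|K|$. The number of positive answers is $j=\min(k,|K|)$. No clique is larger than $K$, so $c_{G,j}=c_{G,k}$. Output $(G,j)$. □

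### 3.3 Hardness of Polynomial-time Learning

**Theorem 3.2.** *Suppose that one-way functions exist, or merely that $\mathrm{NP}\not\subseteq\mathrm{RP}$. Then $C^{\mathrm{cl}}$ has no efficient learner.*

*Proof.* Let $\mathcal A$ be an efficient learner. Given an instance $(G,k)$ of Clique, choose coins $r$ and accept if and only if

$$\mathcal A(c_{G,k};r)\ \ne\ \mathcal A(c_{G,n};r)\qquad\text{as strings.}$$

This takes polynomial time, since we can evaluate both oracles ourselves.

If $G$ has no clique with more than $k$ vertices, the two oracles are the same function. The outputs are then identical, and we reject.

Otherwise, the two oracles are different functions. Each output is wrong with probability at most $1/3$, so both are right with probability at least $1/3$. In that case they describe different functions, and we accept.

Thus Clique is in RP, and so $\mathrm{NP}\subseteq\mathrm{RP}$. By Fact 2.2, one-way functions do not exist either. □

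This completes the proof of the separation.

### 3.4 Hardness of the Address–Witness Classes

Nothing above depends on this section, which recovers Bhattamishra's Theorems 3.2 and 3.3 for the classes in which they were stated.

Fix a polynomial-time predicate "$x$ is a witness for $y$". The domain consists of the points $(0,i)$, where $i$ indexes a bit of $y$, and the points $(1,x)$, where $x$ is a candidate witness. Set

$$\mathsf{nul}_y(0,i)=\mathsf{act}_y(0,i)=y_i,\qquad \mathsf{nul}_y(1,x)=0,\qquad \mathsf{act}_y(1,x)=\mathbf 1[x\text{ is a witness for }y].$$

The class of all these functions can be learned with $|y|+1$ queries: read $y$, search exhaustively for a witness, and query one if it exists. The class is called $C^{\mathrm{col}}$ when $y$ encodes a graph and its witnesses are the proper 3-colourings. It is called $C^{\mathrm{hw}}$ when $y\in\{0,1\}^{m(n)}$ and its witnesses are the preimages under $f_n$.

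**Theorem 3.3** (Bhattamishra)**.** *(a) If $\mathrm{NP}\not\subseteq\mathrm{RP}$, then $C^{\mathrm{col}}$ has no efficient learner. (b) If $(f_n)$ is one-way, then $C^{\mathrm{hw}}$ has no efficient learner.*

*Proof.* (a) The graph $y$ is 3-colourable exactly when $\mathsf{nul}_y\ne\mathsf{act}_y$. Comparing a learner's outputs on these two concepts, as in Theorem 3.2, puts 3-colourability in RP. Like Clique, this problem is NP-complete (Garey et al., 1976).

(b) Given $y$ in the image of $f_n$, run the learner on $\mathsf{nul}_y$, and output $x$ if it queries a point $(1,x)$ with $f_n(x)=y$. The learner describes $\mathsf{nul}_y$ with probability at least $2/3$. A run that does so without querying a preimage is also a failed run on $\mathsf{act}_y$, so such runs have probability at most $1/3$. Hence every $y$ in the image is inverted with probability at least $1/3$. □

**Remark.** The proof of (b) is Bhattamishra's argument in condensed form, and we claim no new idea in it. It inspects the queries because $\mathsf{nul}_y\neq\mathsf{act}_y$ for every $y$ in the image, so testing equality reveals nothing. Part (a) is the one place where we need an NP-complete problem other than Clique.

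## 4 Discussion

The proof in Sec. 3.1–3.3 removes three parts of the earlier one.

- **The encoding.** There are no addresses, tagged inputs, or active and null concepts. The graph is simply the restriction of the concept to pairs.
- **The analysis of queries.** No query is intercepted, and there is no argument that two transcripts agree until a witness is hit. It is enough that equal functions give equal outputs.
- **The second construction.** One class serves both assumptions, and its definition involves no one-way function.

In exchange, the cryptographic statement now passes through Fact 2.2 and the NP-completeness of Clique. Both are textbook results that say nothing about learning. The earlier proof uses NP-completeness only for its second theorem.

For this class, the assumption $\mathrm{NP}\not\subseteq\mathrm{RP}$ cannot be weakened. The only expensive step in Proposition 3.1 is finding a maximum clique. If $\mathrm{NP}\subseteq\mathrm{RP}$, we can determine its size and then find one by the prefix search of Fact 2.2, in probabilistic polynomial time. So $C^{\mathrm{cl}}$ has an efficient learner if and only if $\mathrm{NP}=\mathrm{RP}$.

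Bhattamishra asks whether a natural class can have a computational bottleneck rather than an informational one. Naturalness is a matter of judgement, but $C^{\mathrm{cl}}$ is a reasonable candidate: its concepts are the feasible sets of a selection problem with pairwise conflicts and a size budget. Conflicts alone can be learned efficiently by querying pairs, and a budget alone by querying one set of each size. Together they still need few queries, but telling whether the budget ever binds is NP-hard.

## References

Howard Aizenstein, Tibor Hegedűs, Lisa Hellerstein, and Leonard Pitt. Complexity theoretic hardness results for query learning. *Computational Complexity*, 7(1):19–53, 1998.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Boaz Barak, Oded Goldreich, Russell Impagliazzo, Steven Rudich, Amit Sahai, Salil Vadhan, and Ke Yang. On the (im)possibility of obfuscating programs. *Journal of the ACM*, 59(2):6:1–6:48, 2012.

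Satwik Bhattamishra. On computational hardness in query learning. Manuscript, n.d.

Elette Boyle, Yuval Ishai, Pierre Meyer, Robert Robere, and Gal Yehuda. On low-end obfuscation and learning. In *Innovations in Theoretical Computer Science (ITCS)*, 2023.

Michael R. Garey, David S. Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

Oded Goldreich. *Foundations of Cryptography: Volume 1, Basic Tools*. Cambridge University Press, 2001.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

Rocco A. Servedio and Steven J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM Journal on Computing*, 33(5):1067–1092, 2004.
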